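\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\SREV}{SREV}
\DeclareMathOperator{\BREV}{BREV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\allowdisplaybreaks

\begin{document}
\title{Selling Separately and Bundling: An Asymptotically Tight Trade-off\\ and Guarantees Beyond Additive Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one additive buyer with independent item values, the optimal revenue $\OPT$ is within a constant factor of the better of the separate-selling revenue $S$ and the grand-bundle revenue $B$. We strengthen this theorem in two directions. First, we prove
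\[
  \OPT\le B+S+\tfrac12 S\ln(2+2B/S),
\]
which is below the recent guarantees $2.5\max\{S,B\}$ and $S+\frac{\pi^2}{6}B$ whenever $B\ge1.2S$. As $B/S\to\infty$, we show that the worst-case value of $\OPT-B$ is exactly $(1+o(1))S\ln\ln(B/S)$, both for additive buyers and for additive buyers with a downward-closed constraint. Second, keeping the items independent, we prove $\OPT\le4.15\max\{S,B\}$ under any such constraint and $\OPT\le5.51\max\{S,B\}$ for every subadditive buyer. The previous factors were $11$ and $40$. For subadditive buyers, the worst-case value of $\OPT/B$ tends to exactly $1+\ln2$ as $B/S\to\infty$, and no factor below $2+\ln2$ is possible. We do not lower the worst-case factor $2.5$ for additive buyers.
\end{abstract}

\section{Introduction}
What does a seller of many items lose by posting prices? With one item she loses nothing~\cite{myerson}. With several independent items and one additive buyer, an optimal menu may need infinitely many lotteries~\cite{ddt}. The usual substitutes are a price for each item and a single price for the grand bundle. We write $S=\SREV$ and $B=\BREV$ for the best revenues of these two formats, and $\OPT$ for the best revenue of any mechanism.

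\paragraph{From six to two and a half.}
Following Hart and Nisan~\cite{hn} and Li and Yao~\cite{ly}, Babaioff, Immorlica, Lucier, and Weinberg~\cite{bilw} proved $\OPT\le6\max\{S,B\}$. Ma and Simchi-Levi~\cite{ms} lowered the factor to $5.2$. Our starting point is the theorem of Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, and Wang~\cite{source}, which gives $3.52$. Two concurrent papers go further. Huang~\cite{huang} proves $\OPT\le S+\frac{\pi^2}{6}B$. Giannakopoulos and Hahn~\cite{gh} prove the factor $2.5$, and they show that no factor below $2.19$ is possible.

\paragraph{What these bounds leave open.}
When $S$ is much larger than $B$, Huang's inequality shows that item prices are nearly optimal. When $B$ is much larger than $S$, the guarantees above still concede a constant fraction of $B$, and they do not reveal how much bundling really loses. They also require an additive buyer. The best general factors we know of for richer valuations are due to Cai and Zhao~\cite{cz}: $11$ for an additive buyer with a downward-closed constraint (a \emph{constrained-additive} buyer), and $40$ for a subadditive buyer.

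\paragraph{Our result.}
We address both points. Let $R=B/S$. Every $o(1)$ below refers to $R\to\infty$ and is uniform in the number of items and in the distributions.
\begin{quote}
\textbf{Main result (Theorem~\ref{thm:main}).} \emph{Consider one buyer with independent items.}
\begin{enumerate}
\item[(a)] \emph{If the buyer is additive, then for every $\sigma\ge2$,}
\[
 \OPT\le B+S\Bigl(1+\ln\frac\sigma2+\frac{\ln(2+\sigma R)}{\sigma}\Bigr).
\]
\item[(b)] \emph{If the buyer is constrained-additive, then}
\[
 \OPT\le4.15\max\{S,B\}\quad\text{and}\quad \OPT\le B+(1+o(1))\,S\ln\ln R .
\]
\item[(c)] \emph{If the buyer is subadditive, then}
\[
 \OPT\le5.51\max\{S,B\}\quad\text{and}\quad \OPT\le(1+\ln2+o(1))\,B .
\]
\item[(d)] \emph{Both asymptotic bounds are tight, the first already for additive buyers. For subadditive buyers, no approximation factor below $2+\ln2$ holds.}
\end{enumerate}
\end{quote}
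With $\sigma=2$, part~(a) gives $\OPT\le(2+\ln2)\max\{S,B\}$, so it contains the theorem of~\cite{source}. It is below both $2.5\max\{S,B\}$ and $S+\frac{\pi^2}6B$ whenever $R\ge1.2$. At $R=10$, for example, it gives $1.26B$, where those bounds give $2.5B$ and $1.74B$. It does not improve them at $R=1$, so the worst-case additive factor $2.5$ of~\cite{gh} stands.

Since $2+\ln2>2.5$, part~(d) shows that the additive guarantee is false for subadditive buyers. We do not claim that $4.15$ and $5.51$ are tight.

\subsection{Technical Overview}
Write $V$ for the value of the grand bundle.

\paragraph{A certainty equivalent for additive buyers.}
We start from the capped revenue inequality of Giannakopoulos and Hahn~\cite{gh}, who also had the idea of controlling exponentially weighted tail integrals by $B$. We give each item the cap at which its capped mean equals its monopoly revenue. A one-item inequality then yields
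\[
 \OPT\le S-\frac S2\ln\E\, e^{-2V/S}.
\]
The last term is the value of the bundle to an agent with constant absolute risk aversion $2/S$. Raising the risk aversion to $(\ln R)/S$ brings this value within $O(S)$ of $B$ and costs $S\ln\ln R$.

\paragraph{Deleting the best single item.}
Without additivity, earlier analyses bound the value that remains after the buyer's favorite item is removed. We instead remove whichever item leaves the least value, and call that value $N$. Our reductions hold type by type, so they permit this choice. If $N>2w$, then two disjoint intervals of items are each worth more than $w$. This gives $N$ a quadratically decaying tail, and the constants $4.15$ and $5.51$ follow without a core--tail decomposition.

\subsection{Further Related Work}
\paragraph{Beyond additive buyers.}
Rubinstein and Weinberg~\cite{rw} introduced subadditive valuations over independent items and proved the first constant factor, $338$. Chawla and Miller~\cite{cm} treated matroid constraints. The bounds of~\cite{cz} use the duality framework of~\cite{cdw}. For the special case of a unit-demand buyer, Jin and Lu~\cite{jl} obtain the factor $3$, which is better than our general bound.

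\paragraph{Borrowed techniques.}
Lemma~\ref{lem:threshold} is the threshold argument for prophet inequalities~\cite{sc}, as applied to pricing in~\cite{chms}. Lemma~\ref{lem:sub} integrates utility over scaled prices, as Chawla, Teng, and Tzamos do~\cite{ctt}. Lemma~\ref{lem:tail} uses a stopping time in the manner of Hoffmann-J{\o}rgensen~\cite{hj}. The function $\varphi$ in that lemma also appears in Huang's entropy bound~\cite{huang}. Lemma~\ref{lem:ca-core} uses Marton's coupling; see~\cite[Chapter~8]{blm}. Our subadditive example builds on Vondr\'ak's example of a subadditive function that fails to concentrate~\cite{vondrak}. The device of appending a rare valuable item follows Rubinstein~\cite{rubinstein}.

\section{Preliminaries}
The buyer's type $t=(t_1,\dots,t_n)$ has independent coordinates, which lie in standard Borel spaces. Her value $v(t,A)$ for a set $A\subseteq[n]$ depends only on $(t_j)_{j\in A}$, and we usually write it as $v(A)$.
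\begin{itemize}
\item The buyer is \emph{subadditive} if $v$ is monotone, $v(\emptyset)=0$, and $v(A\cup A')\le v(A)+v(A')$. We set
\[
 y_j=v(\{j\}),\qquad y_{\max}=\max_jy_j,\qquad V=v([n]),\qquad N=\min_j v([n]\setminus\{j\}).
\]
\item She is \emph{constrained-additive} if $v(A)=\max\{\sum_{j\in A'}y_j: A'\subseteq A,\ A'\in\mathcal F\}$ for a fixed downward-closed family $\mathcal F$ containing all singletons. She is \emph{additive} if $\mathcal F=2^{[n]}$.
\item $\OPT$ is the supremum of the expected payment over incentive-compatible, individually rational, randomized mechanisms. For type $t$, let $p$ be the expected payment, $u$ the utility, and $x_j$ the probability of receiving item $j$. Individual rationality gives $p\le V$. We may assume $p\ge0$: if the infimum of the payments is negative, raise all of them by its absolute value.
\item $S$ is the supremum of the revenue from item prices, where the buyer takes a utility-maximizing set. For an additive buyer, $S=\sum_jr_j$ with $r_j=\sup_\rho\rho\Pr(y_j\ge\rho)$. Also $B=\sup_z z\Pr(V\ge z)$. We assume $0<S,B<\infty$.
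\item For $W\ge0$ and $s>0$, let $C_s(W)=-\frac1s\ln\E e^{-sW}$. Let $f(k)=k-1+e^{-k}$, which is convex and at most $k^2/2$ for $k\ge0$.
\end{itemize}
Pricing every item at $z$ shows that $\Pr(y_{\max}>z)\le S/z$. If $\nu$ counts the occurrences among independent events whose probabilities sum to $k$, then $\Pr(\nu=0)\le e^{-k}$. Hence
\begin{equation}\label{eq:count}
 \E(\nu-1)^+=k-1+\Pr(\nu=0)\le f(k).
\end{equation}

\paragraph{Random prices.}
Let $g$ be convex, nondecreasing, and $1$-Lipschitz on $[0,\infty)$. Its right derivative is the distribution function of a random price $\rho\in[0,\infty]$. For every subgradient $x$ of $g$ at $y$,
\begin{equation}\label{eq:price}
 g(y)-g(0)=\E_\rho(y-\rho)^+,\qquad x\le\Pr\nolimits_\rho(\rho\le y).
\end{equation}

For a constrained-additive buyer, we may assume that the mechanism allocates only sets in $\mathcal F$. Replacing each set by the reported type's best feasible subset preserves truthful utility and does not raise the utility of any misreport. Then $u=\sum_jy_jx_j-p$. We extend $u$ to $\mathbb R_{\ge0}^n$ as the supremum of the affine functions given by the menu and the outside option. The slice $g_j=u(\cdot,y_{-j})$ is nonnegative, has subgradient $x_j$ at $y_j$, and satisfies~\eqref{eq:price}. The law of the associated price $\rho_j$ depends only on $y_{-j}$.

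\begin{lemma}\label{lem:bundle}
Suppose $W\ge0$ and $\Pr(W>z)\le b/z$ for all $z>0$. Then, for $Z\ge b$ and $s>0$,
\[
 \E\min\{W,Z\}\le b\bigl(1+\ln(Z/b)\bigr),\qquad C_s(W)\le b+\frac{\ln(2+sb)}s .
\]
\end{lemma}
\begin{proof}
For the first bound, integrate the tail. For the second, $W$ is stochastically dominated by $b(1+\xi)$, where $\xi\ge0$ has density $(1+z)^{-2}\ge e^{-2z}$. Thus $\E e^{-sW}\ge e^{-sb}/(2+sb)$.
\end{proof}

\section{Proof Overview}
The proof has four steps.
\begin{enumerate}
\item \textbf{Additive reduction (Section~\ref{sec:add}).} We bound $\OPT$ by $S(1+\ln(\sigma/2))+C_{\sigma/S}(V)$. Lemma~\ref{lem:bundle} turns this into part~(a).
\item \textbf{General reduction (Section~\ref{sec:red}).} For non-additive buyers, we bound $\OPT$ by a multiple of $S$ plus the expected minimum of $V$ and an affine function of $N$.
\item \textbf{Bounding $N$ (Section~\ref{sec:res}).} A tail bound for $N$ gives the two constants. Conditioning on the absence of large items gives the two asymptotic bounds.
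\item \textbf{Lower bounds (Section~\ref{sec:low}).} Two families of instances match the asymptotic bounds.
\end{enumerate}

\section{Reducing $\OPT$ to a Certainty Equivalent}\label{sec:add}
In this section the buyer is additive. The first lemma is the capped inequality of~\cite{gh}. We include a short direct proof.

\begin{lemma}[Giannakopoulos and Hahn~\cite{gh}]\label{lem:caps}
For caps $c_j\in[0,\infty]$ and $Y_j=(y_j-c_j)^+$,
\[
 \OPT\le\sum_j\max\bigl\{r_j,\E\min\{y_j,c_j\}\bigr\}+\E\Bigl[\sum_jY_j-\max_jY_j\Bigr].
\]
\end{lemma}
\begin{proof}
Let $\Delta_j=g_j(y_j)-g_j(\min\{y_j,c_j\})$, and let $J$ maximize $Y_j$. Since $u\ge\Delta_J$ and $\Delta_j\le Y_j$,
\[
 p=\sum_jy_jx_j-u\le\sum_j(y_jx_j-\Delta_j)+\sum_{j\ne J}Y_j .
\]
By~\eqref{eq:price}, $\Delta_j=\E_{\rho_j}(y_j-\max\{\rho_j,c_j\})^+$. Therefore
\[
 y_jx_j-\Delta_j\le\E_{\rho_j}\bigl[\min\{y_j,\max\{\rho_j,c_j\}\}\,\one[\rho_j\le y_j]\bigr].
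\]
Fix $y_{-j}$ and $\rho_j$, and average over $y_j$. The result is at most $r_j$ if $\rho_j\ge c_j$, and at most $\E\min\{y_j,c_j\}$ otherwise.
\end{proof}

The next lemma lets the part of an item below its cap help pay for the excess above it.

\begin{lemma}\label{lem:one}
Let $k\ge0$ be nonincreasing on $(0,\infty)$ with $k(z)\le1/z$. Suppose $\int_0^ck=1$ for some finite $c$. Then, for $\sigma\ge2$,
\[
 \int_c^\infty f(k(z))\,dz\le\ln\frac\sigma2+\int_0^\infty k(z)e^{-\sigma z}\,dz .
\]
\end{lemma}
\begin{proof}
We have $\int_0^\infty k(z)(e^{-2z}-e^{-\sigma z})\,dz\le\int_0^\infty(e^{-2z}-e^{-\sigma z})\,dz/z=\ln(\sigma/2)$. So it suffices to treat $\sigma=2$.

Let $h(z)=(1-e^{-2z})/(2z)$, which decreases to $0$. Applying $e^{-w}\le(1+w+w^2/2)^{-1}$ at $w=1/z$ and then at $w=2z$ gives
\[
 f(1/z)\le\frac{1+z}{z(1+2z+2z^2)}\le\frac{1-e^{-2z}}{2z^2}=\frac{e^{-2z}}z-h'(z).
\]
Thus the convex function $a\mapsto f(a)-ae^{-2z}$ is at most $-h'(z)$ at both $a=0$ and $a=1/z$. The same bound therefore holds at $a=k(z)$, and integration gives
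\[
 \int_c^\infty f(k(z))\,dz\le h(c)+\int_c^\infty k(z)e^{-2z}\,dz .
\]
Both $k$ and $e^{-2z}$ are nonincreasing, so Chebyshev's integral inequality gives
\[
 \int_0^ck(z)e^{-2z}\,dz\ge\frac1c\int_0^ck(z)\,dz\int_0^ce^{-2z}\,dz=h(c).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:add}
For an additive buyer and $\sigma\ge2$, we have $\OPT\le S\bigl(1+\ln(\sigma/2)\bigr)+C_{\sigma/S}(V)$.
\end{corollary}
\begin{proof}
Discard items with $r_j=0$, and scale so that $S=1$. Since $\E y_j\ge r_j$, there is a cap $c_j\in(0,\infty]$ with $\E\min\{y_j,c_j\}=r_j$. Put $k_j(z)=\Pr(y_j>z)/r_j$. Then $k_j(z)\le1/z$ and $\int_0^{c_j}k_j=1$.

The quantity $\sum_jY_j-\max_jY_j$ is the integral over $z\ge0$ of $(\#\{j:Y_j>z\}-1)^+$. By~\eqref{eq:count}, Jensen's inequality with weights $r_j$, and Lemma~\ref{lem:one}, its expectation is at most
\[
 \int_0^\infty f\Bigl(\sum_jr_jk_j(c_j+z)\Bigr)dz
 \le\sum_jr_j\int_{c_j}^\infty f(k_j(z))\,dz
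 \le\ln\frac\sigma2+\sum_j\frac{1-\E e^{-\sigma y_j}}\sigma .
\]
Here an item with $c_j=\infty$ contributes zero to the first two expressions. By $1-a\le-\ln a$ and independence, the last sum is at most $C_\sigma(V)$. Now apply Lemma~\ref{lem:caps}.
\end{proof}

\section{Reducing $\OPT$ to the Residual Value}\label{sec:red}
For a non-additive buyer, $\sum_jr_j$ can far exceed $S$. This no longer happens once each sale is charged a cost of $S$. Let
\[
 \bar r_j=\sup_{\rho>S}\,(\rho-S)\Pr(y_j>\rho).
\]
The supremum is the same with $\Pr(y_j\ge\rho)$ in place of $\Pr(y_j>\rho)$.

\begin{lemma}\label{lem:threshold}
For a subadditive buyer, $\sum_j\bar r_j\le S$.
\end{lemma}
\begin{proof}
Fix prices $\rho_j>\tau>S$. Let $q_j=\Pr(y_j>\rho_j)$ and $\pi=\prod_j(1-q_j)$. If some $y_j>\rho_j$, the buyer purchases something and pays at least $\tau$. If $j$ is the only such item, then by subadditivity every set with positive utility contains $j$, so she pays at least $\rho_j$. Hence
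\[
 S\ge\tau(1-\pi)+\pi\sum_j(\rho_j-\tau)q_j .
\]
This forces $\pi>0$, and then $\sum_j(\rho_j-\tau)q_j\le\tau-(\tau-S)/\pi\le S$. Let $\tau\downarrow S$ and take the supremum over prices.
\end{proof}

\begin{lemma}\label{lem:ca}
For a constrained-additive buyer, $\OPT\le S+\E\min\{V,N+S\}$.
\end{lemma}
\begin{proof}
Let $J$ attain the minimum defining $N$. Only feasible sets are allocated, so $\sum_{j\ne J}y_jx_j\le N$. By~\eqref{eq:price} and $g_J(0)\ge0$,
\[
 p\le N+y_Jx_J-g_J(y_J)\le N+\E_{\rho_J}\bigl[\rho_J\one[\rho_J\le y_J]\bigr]\le N+S+\sum_j\Pi_j,
\]
where $\Pi_j=\E_{\rho_j}[(\rho_j-S)^+\one[\rho_j\le y_j]]\ge0$. Together with $p\le V$, this gives $p\le\min\{V,N+S\}+\sum_j\Pi_j$. The law of $\rho_j$ does not depend on $y_j$, so $\E\Pi_j\le\bar r_j$. Lemma~\ref{lem:threshold} finishes the proof.
\end{proof}

A subadditive buyer's value for a lottery need not be linear in $y_j$. We handle this by comparing the menu with a discounted copy of itself.

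\begin{lemma}\label{lem:sub}
For a subadditive buyer, $\theta\in(0,1)$, and $L=\ln(1/\theta)$,
\[
 \OPT\le\frac{SL}{1-\theta}+\E\min\Bigl\{V,\frac{N+SL}{1-\theta}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Define $G_j(y)=\max\{0,\sup_{t'}(yx_j(t')-p(t'))\}$. This function does not depend on the buyer's type, and $G_j(0)=0$. By~\eqref{eq:price}, $G_j(y)=\E_{\rho_j}(y-\rho_j)^+$ for some random price $\rho_j$ whose law is fixed.

Fix a type and let $J$ attain the minimum defining $N$. Monotonicity, incentive compatibility, and individual rationality give $u\ge G_J(y_J)$. Subadditivity gives $u\le y_Jx_J+N-p$. By the definition of $G_J$, we also have $\theta G_J(y_J/\theta)\ge y_Jx_J-\theta p$. Combining these three inequalities,
\[
 (1-\theta)p\le N+\theta G_J(y_J/\theta)-G_J(y_J)
 =N+\int_\theta^1\E_{\rho_J}\bigl[\rho_J\one[s\rho_J\le y_J]\bigr]\,ds .
\]
Since $\rho\le(S+(s\rho-S)^+)/s$, the integral is at most $SL+\sum_j\Pi_j$, where
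\[
 \Pi_j=\int_\theta^1\E_{\rho_j}\bigl[(s\rho_j-S)^+\one[s\rho_j\le y_j]\bigr]\frac{ds}s\ge0,
 \qquad \E\Pi_j\le L\bar r_j .
\]
Now use $p\le V$ and Lemma~\ref{lem:threshold} as in the previous proof.
\end{proof}

\section{Bounding the Residual Value}\label{sec:res}
Let $\varphi(q)=q+(1-q)\ln(1-q)=\sum_{k\ge2}\frac{q^k}{k(k-1)}$, with $\varphi(1)=1$. This function is increasing on $[0,1]$.

\begin{lemma}[Tail of $N$]\label{lem:tail}
For a subadditive buyer and $w>0$, we have $\Pr(N>2w)\le\varphi(\Pr(V>w))$. Consequently, if $B\le1\le w$, then
\[
 \E(N-2w)^+\le2I(w),\qquad\text{where } I(w)=\sum_{k\ge2}\frac{w^{1-k}}{k(k-1)^2}.
\]
\end{lemma}
\begin{proof}
Let $F_i=\Pr(v(\{1,\dots,i\})\le w)$ and $F_i'=\Pr(v(\{i+1,\dots,n\})\le w)$. Then $1=F_0\ge\dots\ge F_n$, and we may assume $F_n>0$. Monotonicity and independence give $F_n\le F_iF_i'$.

Suppose $N>2w$. Then $V>w$, so there is a first index $i$ with $v(\{1,\dots,i\})>w$. The items before $i$ are worth at most $w$, and all items other than $i$ are worth more than $2w$. So the items after $i$ are worth more than $w$. The event that $i$ is the first such index has probability $F_{i-1}-F_i$ and is independent of the later items. Thus
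\[
 \Pr(N>2w)\le\sum_i(F_{i-1}-F_i)\Bigl(1-\frac{F_n}{F_i}\Bigr)
 \le\int_{F_n}^1\Bigl(1-\frac{F_n}a\Bigr)da=\varphi(1-F_n).
\]
If $B\le1\le w$, it follows that $\E(N-2w)^+\le2\int_w^\infty\varphi(1/z)\,dz=2I(w)$.
\end{proof}

For the asymptotic bounds, fix $T\ge2S$ and let $q=\Pr(y_{\max}>T)\le S/T$. Let $\widehat V$ have the law of $V$ conditioned on $y_{\max}\le T$. The items remain independent under this conditioning.

\begin{lemma}\label{lem:cond}
For a subadditive buyer, $\E N\le\E\widehat V+4S^2/T$.
\end{lemma}
\begin{proof}
Obtain $\hat t$ from $t$ by redrawing each $t_j$ with $y_j>T$ from its law given $y_j\le T$. Then $v(\hat t,[n])$ is distributed as $\widehat V$, and it is at least the value under $t$ of the items that were not redrawn. Let $\nu(z)=\#\{j:y_j>z\}$. Deleting an item of largest value and using subadditivity gives
\[
 N\le v(\hat t,[n])+T(\nu(T)-1)^++\int_T^\infty(\nu(z)-1)^+dz .
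\]
For $z\ge T$ we have $1-S/z\le\Pr(\nu(z)=0)\le e^{-\E\nu(z)}$, so $\E\nu(z)\le2S/z$. By~\eqref{eq:count}, $\E(\nu(z)-1)^+\le2S^2/z^2$. Each of the last two terms therefore has mean at most $2S^2/T$.
\end{proof}

\begin{lemma}\label{lem:ca-core}
For a constrained-additive buyer and $s\ge1/T$,
\[
 \E\widehat V\le B+\frac{\ln(2+sB)}s+\frac{S\,(1+\ln(sT))}{1-q}.
\]
\end{lemma}
\begin{proof}
The redrawing above only lowers item values, so $\widehat V$ is stochastically dominated by $V$. By Lemma~\ref{lem:bundle}, it suffices to bound $\E\widehat V-C_s(\widehat V)$ by the last term. Let $P=\prod_jP_j$ be the conditional law of the values, and let $y\sim P$. Write $V(y)$ for the grand-bundle value and $A=A(y)\in\mathcal F$ for a set that attains it.

\paragraph{A coupling.}
Let $Q$ have density proportional to $e^{-sV}$ with respect to $P$. We generate $y'\sim Q$ together with $y$, one coordinate at a time. Given $y'_{<j}$, let $\ell_j$ be the conditional density of $y_j'$ with respect to $P_j$. Draw $y_j\sim P_j$ independently of the past. Keep it as $y'_j$ with probability $\min\{1,\ell_j(y_j)\}$, and otherwise draw $y_j'$ with density proportional to $(\ell_j-1)^+$.

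The set $A$ is feasible and $y_{>j}$ is independent of the first $j$ steps. Hence
\[
 \E V(y')\ge\E\sum_{j\in A}y_j\min\{1,\ell_j(y_j)\}.
\]
Let $\Psi(\ell)=\ell\ln\ell-\ell+1\ge0$. The chain rule for relative entropy gives $\mathrm{KL}(Q\|P)=\sum_j\E\Psi(\ell_j(y_j))$. For $a,\ell\ge0$ we have $1-e^{-a}\le a\min\{1,\ell\}+\Psi(\ell)$, since the right side is smallest at $\ell=e^{-a}$. Therefore
\begin{equation}\label{eq:transport}
 \E\sum_{j\in A}(1-e^{-sy_j})\le s\,\E V(y')+\mathrm{KL}(Q\|P)=s\,C_s(\widehat V).
\end{equation}

\paragraph{Uniform prices.}
Let $U(z)$ be the buyer's utility when every item costs $z$. Downward closure gives $U(z)\ge\sum_{j\in A}(y_j-z)^+$. Also $U(T)=0$, and $-U'(z)$ is the number of items bought for almost every $z$. Under $P$, any item pricing earns at most $S'=S/(1-q)$. So $\E U(z)\le S'\ln(T/z)$ for $z\le T$.

For $y_j\le T$ we have $y_j-(1-e^{-sy_j})/s=\int_0^Tse^{-sz}(y_j-z)^+dz$. Summing over $j\in A$ and using~\eqref{eq:transport},
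\[
 \E\widehat V-C_s(\widehat V)\le S'\int_0^Tse^{-sz}\ln\frac Tz\,dz
 =S'\int_0^T\frac{1-e^{-sz}}z\,dz\le S'(1+\ln(sT)).\qedhere
\]
\end{proof}

For subadditive buyers we use Talagrand's inequality for control by two points~\cite[Theorem~3.1.1]{talagrand}. It states that for a product measure and an event $\mathcal A$,
\[
 \E\,2^{d(t)}\le\Pr(\mathcal A)^{-2},\qquad\text{where } d(t)=\min_{t',t''\in\mathcal A}\#\{j:t_j\notin\{t_j',t_j''\}\}.
\]
Its application to subadditive functions goes back to Schechtman~\cite{schechtman}.

\begin{lemma}\label{lem:sub-core}
For a subadditive buyer and $\varepsilon>0$,
\[
 \E\widehat V\le\frac B{1-q}\bigl(1+\ln(2+2\varepsilon)\bigr)+2T\log_2(1+1/\varepsilon).
\]
\end{lemma}
\begin{proof}
Work under the conditional law. With $b=B/(1-q)$ we have $\Pr(\widehat V>z)\le b/z$. So the event $\mathcal A=\{\widehat V\le(1+\varepsilon)b\}$ has probability at least $\varepsilon/(1+\varepsilon)$. By Jensen's inequality, $\E d\le2\log_2(1+1/\varepsilon)$.

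Split the items into those on which $t$ agrees with $t'$, those on which it agrees with $t''$, and the rest. Subadditivity gives $\widehat V\le2(1+\varepsilon)b+Td$. Hence $\E\widehat V\le\E\min\{\widehat V,2(1+\varepsilon)b\}+T\,\E d$, and Lemma~\ref{lem:bundle} applies.
\end{proof}

\section{Lower Bounds}\label{sec:low}
In the additive example, a nearly deterministic group of items is sold alongside a noisy group. A grand-bundle price cannot exploit the second group without risking the large revenue from the first.

\begin{lemma}\label{lem:low-add}
There are additive instances with $R\to\infty$ and $\OPT\ge B+(1-o(1))S\ln\ln R$.
\end{lemma}
\begin{proof}
Fix a large $d$, and put $\lambda=\frac14\ln d$ and $\mu=1+\ln\lambda$. Take two groups of $n$ items with values in $[0,1]$. For $0\le z<1$, let
\[
 \Pr(y_j>z)=\min\{1,\varepsilon/(nz)\}\ \text{ in the first group},\qquad
 \Pr(y_j>z)=\min\{\lambda,1/z\}/n\ \text{ in the second}.
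\]
Here $\varepsilon\in(0,n)$ solves $\varepsilon(1+\ln(n/\varepsilon))=d$, so $\varepsilon\to0$ as $n\to\infty$. We have $S=1+\varepsilon$. The group totals $D$ and $X$ have means $d$ and $\mu$, and variances at most $2\varepsilon$ and $2$.

Sell the groups as two bundles, at prices slightly below $d$ and at $\mu-\mu^{1/3}$. Chebyshev's inequality gives
\[
 \liminf_{n\to\infty}\OPT\ge d+\mu-3\mu^{1/3},\qquad \liminf_{n\to\infty}B\ge d .
\]

We claim that $(d+z)\Pr(X\ge z)\le d$ for every $z>0$. For $n\ge2\lambda$ we have $\Pr(X=0)\ge e^{-2\lambda}=d^{-1/2}$, which proves the claim for $z\le\sqrt d$. For $z>\sqrt d$, Markov's inequality bounds the left side by $(\sqrt d+1)\mu\le d$.

It follows that, for any $\delta>0$, every bundle price earns at most $d+\delta+\E[V\one[D>d+\delta]]$. The last term vanishes as $n\to\infty$, because $V$ is bounded in $L^2$. Thus $B\to d$ and $S\to1$. Since $\mu=\ln\ln d+O(1)$, the lemma follows by letting $d\to\infty$ with $n$ large enough.
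\end{proof}

A subadditive valuation can keep fluctuating by a factor of two even when item prices earn almost nothing.

\begin{lemma}\label{lem:low-sub}
There are subadditive instances with $V\in[1,2]$, $S\to0$, $B\to1$, and $\liminf\OPT\ge1+\ln2$.
\end{lemma}
\begin{proof}
We first build a block of items that is worth $w\in(1,2]$ with probability close to a given $\pi\in(0,1)$, and is almost always worth $1$ otherwise.

\paragraph{One block.}
Choose a large integer $m$. Then choose integers $n_0,n_1,\dots,n_m$, each sufficiently large in terms of $m$ and its predecessors. The block has $n=\sum_in_i$ items. The type of an item is an independent label, equal to $i$ with probability $n_i/n$. Let $a_i(A)$ count the items of $A$ with label $i$. Put
\[
 \beta(k)=H_{\min\{k,m\}}/H_m,\qquad \psi(z)=\min\{1,\max\{0,z/m\}\},
\]
where $H_k$ is the $k$th harmonic number. Define $v(A)=\beta(|A|)+b(A)$, with bonus
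\[
 b(A)=(w-1)\,\psi\bigl(a_0(A)-h\bigr)\cdot\frac1m\sum_{i=1}^m\psi\bigl(a_i(A)-n_i+n_i^{2/3}\bigr).
\]
The number of items with label $0$ is binomial, with mean $n_0$ and variance at least $n_0/2$. By the central limit theorem, we can choose $h\ge2m$ so that this number is at least $h+m$ with probability $\pi-o(1)$, and at most $h$ with probability $1-\pi-o(1)$. On the whole block, all terms of the sum equal $1$ with probability $1-o(1)$. So the block's value has the desired distribution, and it always lies in $[1,w]$.

The valuation is monotone. The function $\beta$ is concave, so $v(A\cup A')\le v(A)+v(A')$ whenever $b(A\cup A')=0$. Otherwise $|A\cup A'|>2m$, and we may assume $|A|\ge m$. One item raises $b$ by at most $1/m$, and $\beta(k)\ge\min\{1,k/m\}$. Thus
\[
 v(A\cup A')=1+b(A\cup A')\le1+b(A)+\beta(|A'|)\le v(A)+v(A').
\]

\paragraph{Item prices earn little.}
Fix any prices. For $i\ge1$, let $T_i$ consist of the $\lceil4n\,n_i^{-1/3}\rceil$ most expensive items. By Chebyshev's and Markov's inequalities, the following hold for all $i\ge1$ with probability $1-o(1)$, uniformly in the prices:
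\begin{enumerate}
\item[(i)] at most $n_i+n_i^{2/3}$ items have label $i$, and at least $3n_i^{2/3}$ of them lie in $T_i$;
\item[(ii)] at most $n_i^{1/3}$ items have a label below $i$, and none of them lies in $T_i$.
\end{enumerate}
Assume these events, and let $A$ be a utility-maximizing set. If $b(A)=0$, each purchased item costs at most $\beta(|A|)-\beta(|A|-1)$. The total payment is then at most $1/H_m$.

If $b(A)>0$, let $i\ge1$ be the largest label with $a_i(A)>n_i-n_i^{2/3}$. Dropping the items with larger labels loses no value, so those in $A$ are free. Dropping the items with label $i$ loses at most $1/m$, so those in $A$ cost at most $1/m$ in total. By~(i), $A$ contains at least $n_i^{2/3}$ items of label $i$ from $T_i$. Hence every item outside $T_i$ costs at most $n_i^{-2/3}$. By~(ii), the items with smaller labels cost at most $n_i^{-1/3}$ in total.

The payment is thus $o(1)$ in both cases, and it never exceeds $2$. So the expected revenue is $o(1)$.

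\paragraph{Combining blocks.}
Fix $K$ and take $K$ independent blocks. Block $k$ has $w_k=1+k/K$, and its probability $\pi_k$ is given by
\[
 \pi_K=\frac12,\qquad 1-\pi_k=\frac{1-1/w_k}{1-1/w_{k+1}}\quad(k<K).
\]
Value a set by the maximum, over blocks, of the value of its part in that block. A maximum of subadditive functions is subadditive. Under item prices the buyer pays only for items in a maximizing block, and she chooses optimally within it. So $S\to0$.

The law of $V$ converges to the law on $\{1,w_1,\dots,w_K\}$ with $\Pr(V\ge w_k)=1/w_k$. So $B\to1$. Offer block $k$ at price $(1-\eta)w_k$, and offer a fixed set of $m$ items from one block at price $1-\eta$. Whenever each block $k$ is worth $1$ or $w_k$, the buyer's best option costs $(1-\eta)V$. The revenue therefore tends to $(1-\eta)\bigl(1+\sum_k\frac1{Kw_k}\bigr)$. Finally, let $\eta\to0$ and $K\to\infty$.
\end{proof}

\section{Proof of the Main Theorem}

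\begin{theorem}\label{thm:main}
Consider one buyer with independent items. Let $S=\SREV$, $B=\BREV$, and $R=B/S$, and let $o(1)$ refer to $R\to\infty$.
\begin{enumerate}
\item[(a)] For an additive buyer and every $\sigma\ge2$, $\OPT\le B+S\bigl(1+\ln\frac\sigma2+\frac1\sigma\ln(2+\sigma R)\bigr)$.
\item[(b)] For a constrained-additive buyer, $\OPT\le4.15\max\{S,B\}$ and $\OPT\le B+(1+o(1))S\ln\ln R$.
\item[(c)] For a subadditive buyer, $\OPT\le5.51\max\{S,B\}$ and $\OPT\le(1+\ln2+o(1))B$.
\item[(d)] There are additive instances with $R\to\infty$ and $\OPT\ge B+(1-o(1))S\ln\ln R$. There are subadditive instances with $R\to\infty$ and $\OPT/B\to1+\ln2$. The supremum of $\OPT/\max\{S,B\}$ over subadditive instances is at least $2+\ln2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(a) is Corollary~\ref{cor:add} combined with Lemma~\ref{lem:bundle} at $s=\sigma/S$.

\paragraph{The constants in (b) and (c).}
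Scale so that $\max\{S,B\}=1$. Consecutive terms of $I(w)$ have ratio below $1/w$. Summing the terms with $k\le8$ and bounding the rest by a geometric series gives $I(5/3)<0.3386$ and $I(2)<0.2755$.

For a constrained-additive buyer, Lemmas~\ref{lem:ca}, \ref{lem:bundle}, and~\ref{lem:tail} give
\[
 \OPT\le1+\E\min\{V,\tfrac{13}3\}+\E(N-\tfrac{10}3)^+\le2+\ln\tfrac{13}3+2I(\tfrac53)<2+1.4664+0.6772<4.15 .
\]
For a subadditive buyer, apply Lemma~\ref{lem:sub} with $\theta=1/3$, and put $Z=\frac32(4+\ln3)<7.648$. Then
\begin{align*}
 \OPT&\le\tfrac32\ln3+\E\min\{V,Z\}+\tfrac32\E(N-4)^+\\
 &\le\tfrac32\ln3+1+\ln Z+3I(2)<1.6480+1+2.0345+0.8265<5.51 .
\end{align*}

\paragraph{The asymptotic bounds in (b) and (c).}
For a constrained-additive buyer, let $\kappa=\ln\ln R\ge2$, $T=\kappa S$, and $s=(\ln R)/S$. Lemmas~\ref{lem:ca}, \ref{lem:cond}, and~\ref{lem:ca-core} give
\[
 \OPT\le B+S\Bigl(2+\frac4\kappa+\frac{\ln(2+R\ln R)}{\ln R}+\frac{1+\kappa+\ln\kappa}{1-1/\kappa}\Bigr)
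 =B+S\bigl(\kappa+\ln\kappa+O(1)\bigr).
\]
For a subadditive buyer, let $\theta=R^{-1/2}$ and $T=S\sqrt R=o(B)$. Lemma~\ref{lem:sub} gives $\OPT\le(\E N+S\ln R)/(1-\theta)$. For each fixed $\varepsilon>0$, Lemmas~\ref{lem:cond} and~\ref{lem:sub-core} give $\E N\le(1+\ln(2+2\varepsilon)+o(1))B$. Now let $\varepsilon\to0$.

\paragraph{Part (d).}
The first two claims follow from Lemmas~\ref{lem:low-add} and~\ref{lem:low-sub}, together with~(c). For the last, append one item to an instance from Lemma~\ref{lem:low-sub}. It is worth $H$ with probability $1/H$ and $0$ otherwise, and its value adds to that of the other items. The valuation stays subadditive, $S$ rises by exactly $1$, and $\OPT$ rises by at least $1$. Since the other items are worth at most $2$, the new bundle revenue is at most $\max\{B,1\}+2/H$. Let $H\to\infty$.
\end{proof}

The constants $4.15$ and $5.51$ use item prices only through Lemma~\ref{lem:threshold}. Its proof also works when the buyer may purchase at most one item, so both constants hold for that version of separate selling as well.

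\end{document}
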